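# When the List is Long Enough: Recovering Correlated Consideration Sets from Plackett–Luce Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who ranks $k$ of $n$ items usually draws them from a larger, unobserved consideration set. Existing theory for Plackett–Luce rankings assumes that items enter this set independently. We remove that assumption and ask how long the lists must be to reveal the entire distribution of consideration sets, given item utilities. The answer is a sharp threshold at about 22.7% of the universe. Let $\kappa\approx0.2271$ solve $\kappa+H(\kappa)=1$, where $H$ is binary entropy. If $k\le\kappa n-1$, the distribution is not identified for any utilities. If $k\ge \kappa n+O(\log n)$, it is identified for almost all utilities. The proof determines exactly what the order of a list reveals, and then combines covering codes with a divisibility argument. Individual consideration probabilities become accessible much sooner. For generic utilities in a bounded range, lists of length $\frac12\log_2 n+O(1)$ determine them to any fixed accuracy under arbitrary correlation. For an open set of utilities, lists of length $(\frac13-o(1))\log_2 n$ cannot distinguish probabilities near 0 from probabilities near 1.

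## 1 INTRODUCTION

People seldom weigh every available option before stating their favorites, and the options that do come to mind tend to arrive together. (Having thought of North Dakota, how likely are you to overlook South Dakota?) An analyst would like to know which items are considered together, since that determines which items actually compete. But a top-$k$ list shows only $k$ members of the *consideration set* behind it.

Aoki-Sherwood et al. (2025) introduced a model for such lists, *Plackett–Luce with consideration* (PL+C). Items are considered independently, conditioned on at least $k$ being considered, and a Plackett–Luce model ranks the top $k$. They bound the consideration probabilities using utilities learned from a separate task. Independence is built into those bounds, which raises a prior question: how long must the lists be for the rankings themselves to determine how consideration sets are distributed?

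Counting suggests a short answer. There are about $2^n$ unknown probabilities, and the number of possible lists passes $2^n$ at $k\approx n/\log_2 n$. On the other hand, a typical subset has about $n/2$ items, so one might expect to need lists of that length. Both guesses are wrong.

**The present work.** We keep the ranking stage of PL+C, take utilities as known, and allow any distribution on consideration sets of size at least $k$. We first show that the $k!$ orderings of a set of $k$ items carry at most $2^k-k$ independent pieces of information, and generically exactly that many. Identification therefore requires
$$(2^k-k)\binom nk\gtrsim 2^n .$$
Our main result is that this condition is also sufficient for almost all utilities, up to a factor of $2n^3$. This places the required list length at $\kappa n+O(\log n)$, where $\kappa\approx 0.2271$. At that length, rankings determine the probability of every consideration set, including sets more than four times as large as the lists.

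We then ask what survives below the threshold. The probability that a given item, or a given small group of items, is considered is confined to an interval whose width shrinks doubly exponentially in $k$. Logarithmic lists therefore suffice to approximate consideration probabilities and their pairwise covariances, with no independence assumption. We also show that logarithmic length can be necessary.

## 2 RELATED WORK

Latent choice sets go back to Manski (1977), and independent consideration was studied by Manzini and Mariotti (2014). The closest work to ours is that of Aoki-Sherwood et al. (2025), who mention other consideration mechanisms as a possible extension. Their non-identifiability construction for $k<n$ uses infinite utilities, so it is consistent with our generic positive results.

Unrestricted consideration distributions have previously been identified by varying the menu. Jagabathula et al. (2023) and Akchen and Mitrofanov (2023) recover them from single choices observed on exponentially many assortments. Other approaches vary item features (Abaluck and Adams-Prassl, 2021). For general additive random utility models, Allen (2024) shows that consideration probabilities are typically point identified only when utility shifters are unbounded. Barseghyan et al. (2021) assume, as we do, only a minimum size for the latent set, and partially identify preferences. In our setting, neither the menu nor the features vary.

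Our model is also a Plackett–Luce mixture with one component per consideration set. Identifiability results for such mixtures (Zhao et al., 2016; Zhao and Xia, 2019) concern a small number of components with unknown utilities. Here there are exponentially many components, and their weights are the unknowns. We know of no earlier result on the list length needed to recover an unrestricted consideration distribution.

Several of our tools are borrowed. The covering lemma and its greedy proof are classical (Cohen, 1983; Cohen and Frankl, 1985), as is the Fourier-analytic view of covering radius (Delsarte, 1973). Codes have been used to certify generic ranks in the study of secant varieties (Catalisano et al., 2002; Draisma, 2008). Turning a congruence into divisibility by a high power is the idea behind modulus amplification (Toda, 1991; Beigel and Tarui, 1994). In Section 6, we use Chebyshev polynomials in the spirit of Wu and Yang (2019), and we adapt the interpolation nodes that Zhandry (2012) used for small-range distributions.

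## 3 PRELIMINARIES

Let $\mathcal U=\{1,\dots,n\}$ and $2\le k\le n$. Item $i$ has a known utility $u_i\in\mathbb R$ and *weight* $w_i=\exp(u_i)$. For any vector $w$, write $w(S)=\sum_{i\in S}w_i$. We say that $w$ has *distinct subset sums* if these $2^n$ numbers are all different.

The possible consideration sets are $\mathcal C=\{C\subseteq\mathcal U:|C|\ge k\}$. If a ranking $r=\langle r_1,\dots,r_k\rangle$ has item set $A$ and prefixes $D_j=\{r_1,\dots,r_j\}$, its Plackett–Luce probability is
$$\Pr\nolimits_{\rm PL}(r\mid C)=\frac{\prod_{i\in A}w_i}{\prod_{j=0}^{k-1}\big(w(C)-w(D_j)\big)}\tag{1}$$
when $A\subseteq C$, and zero otherwise. A *consideration distribution* is any probability distribution $\mu$ on $\mathcal C$. It generates rankings with probabilities
$$\Pr\nolimits_\mu(r)=\sum_{C\in\mathcal C}\mu(C)\Pr\nolimits_{\rm PL}(r\mid C).$$
PL+C is the case where $\mu$ is a product distribution conditioned on $\mathcal C$. For general $\mu$, the *consideration probability* of item $i$ is $\mu(i\in C)$. We say that the consideration distribution is *identified* at $u$ if $\mu\mapsto\Pr_\mu$ is injective.

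Call a function on $\mathcal C$ *observable* if it is a linear combination of the functions $\Pr_{\rm PL}(r\mid\cdot)$. Its expectation under $\mu$ is then the same linear combination of the ranking probabilities. Call $\nu\in\mathbb R^{\mathcal C}$ *invisible* if it is orthogonal to every observable function. Thus $\Pr_\mu=\Pr_{\mu'}$ exactly when $\mu-\mu'$ is invisible.

The constant function 1 is observable, so invisible vectors have total mass zero. Normalizing the positive and negative parts of a nonzero invisible vector therefore gives two distributions that generate the same rankings. It follows that identification holds if and only if every function on $\mathcal C$ is observable.

Throughout, we write
$$m=2^k-k,\qquad N=m\binom nk .$$

## 4 WHAT THE ORDER OF A LIST REVEALS

Items that are considered but not listed affect (1) only through the total weight $w(C)$. Each ordering of $A$ thus measures one rational function of $w(C)$ on the event $A\subseteq C$. We can describe the span of these measurements exactly. For a $k$-set $A$ and a polynomial $f$ of degree less than $m$, define
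$$Q_A(t)=\prod_{D\subsetneq A}\big(t-w(D)\big),\qquad
\varphi_{A,f}(C)=\begin{cases}f(w(C))/Q_A(w(C))&\text{if }A\subseteq C,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *Every observable function is a linear combination of the functions $\varphi_{A,f}$. If $w$ has distinct subset sums, then every $\varphi_{A,f}$ is observable.*

All proofs are in Appendix A. The idea here is that (1) is a divided difference along the chain of prefixes of $r$, and swapping two adjacent items changes only one member of that chain.

Let $\Phi(w)$ be the $N\times|\mathcal C|$ matrix whose rows are the functions $\varphi_{A,f}$ with $f(t)=1,t,\dots,t^{m-1}$. Its entries are rational functions of $w$, so it also makes sense for complex weights at which no denominator vanishes.

Lemma 4.1 already gives identification for $k>n/2$ when subset sums are distinct. Each $A$ then has only $2^{n-k}\le m$ supersets, and a suitable $f$ isolates any one of them. For shorter lists, we will have to combine information from many different sets $A$.

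## 5 CONSIDERATION DISTRIBUTION INFERENCE

### 5.1 Inference from short lists is impossible

The first half of Lemma 4.1 limits the number of independent measurements to $N$, whatever the utilities.

**Theorem 5.1.** *If $N<|\mathcal C|$, then the consideration distribution is not identified at any $u$. Moreover, for every $\mu$ with full support, the distributions generating the same rankings as $\mu$ form a polytope of dimension at least $|\mathcal C|-N$.*

This applies to every PL+C model whose consideration parameters lie strictly between 0 and 1. Since PL+C has only $n$ such parameters, even a perfect fit cannot certify independence when $|\mathcal C|-N>n$.

### 5.2 Inference from slightly longer lists is possible

Our main theorem says that this count is essentially the only obstruction.

**Theorem 5.2.** *Suppose $N\ge 2n^32^n$. Then there is a nonzero polynomial $\Psi$ with rational coefficients such that the consideration distribution is identified whenever $\Psi(w)\neq0$. In particular, it is identified at Lebesgue-almost every $u$.*

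For an explicit example, let $u_i$ be the square root of the $i$th prime. The weights are then algebraically independent by the Lindemann–Weierstrass theorem, so $\Psi(w)\ne0$.

To isolate a consideration set, Lemma 4.1 gives us two tools: polynomials of degree about $2^k$ in its total weight, and polynomials of degree $k$ in its membership indicators. We use the first to narrow the possibilities to one coset of a binary linear code, and the second to pick out one set within that coset. The second step needs the dual code to have covering radius at most $k$. We view subsets of $\mathcal U$ as vectors in $\mathbb F_2^n$.

**Lemma 5.3** (cf. Cohen, 1983). *There are sets $V_1,\dots,V_\ell\subseteq\mathcal U$, with $\ell\geq1$ and $2^\ell<2n2^n/\binom nk$, such that every coset of their span in $\mathbb F_2^n$ contains a set of size at most $k$.*

The two steps appear to require different fields. To read the coset from the total weight, we want to work modulo 2. To separate the members of a coset, we want $\pm1$-valued characters, which all become equal modulo 2. We reconcile them by taking weights in a ring of algebraic integers. Character interpolation divides by at most $2^n$, and we can pay for that division by raising the coset selector to the power $n+1$.

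**Lemma 5.4.** *There are $h\in\mathbb C^n$ and an integer $d$ with $d+1<2n(n+1)2^n/\binom nk$ such that the functions*
$$C\mapsto \mathbf 1[B\subseteq C]\;e(h(C)),\qquad |B|\le k,\quad e\in\mathbb C[t],\quad\deg e\le d,$$
*span all complex functions on subsets of $\mathcal U$.*

To prove Theorem 5.2, we evaluate $\Phi$ at the weights $1+\varepsilon h_i$. As $\varepsilon\to0$, the denominators $Q_A$ stop depending on $A$, and sets of different sizes can be treated separately. Full rank at this one complex point implies full rank at generic positive weights.

Combining the two theorems gives the threshold. Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$, and let $\kappa\approx0.2271$ be the root of $\kappa+H(\kappa)=1$ in $(0,\frac12)$.

**Theorem 5.5.** *If $k\le\kappa n-1$, the consideration distribution is not identified at any $u$. If $n$ is sufficiently large and $k\ge\kappa n+2\log_2n+2$, it is identified at almost every $u$.*

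Theorems 5.1 and 5.2 also apply to small universes. For the 50 U.S. states studied by Aoki-Sherwood et al. (2025), top-12 lists never suffice, and top-22 lists suffice for almost all utilities.

## 6 BOUNDS ON CONSIDERATION PROBABILITIES

### 6.1 Logarithmic lists give narrow bounds

Below the threshold, distributions with disjoint supports can generate identical rankings. Nevertheless, such distributions must nearly agree about every small group of items.

**Theorem 6.1.** *Suppose $w$ has distinct subset sums, and let $\rho=\max_i w_i/\min_i w_i$. Let $\mu$ and $\mu'$ be supported on sets of size at most $s$, with $\Pr_\mu=\Pr_{\mu'}$. Then every $J\subseteq\mathcal U$ with $1\le|J|\le k$ satisfies*
$$\big|\mu(J\subseteq C)-\mu'(J\subseteq C)\big|\le 8|J|\exp\left(-\frac{2^k-k}{|J|\sqrt{\rho s}}\right).$$

Taking $s=n$ imposes no restriction on the distributions. For a single item, the feasible interval has width at most $\epsilon\in(0,1)$ as soon as
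$$k\ge\tfrac12\log_2(\rho s)+\log_2\ln(8/\epsilon)+1 .$$

Intuitively, a considered item is less likely to be listed when $w(C)$ is large, and we would like to reweight the lists to undo this effect. The exact reweighting falls outside the family in Lemma 4.1. However, each ordering uses at most $k$ of the $2^k-1$ available poles, and the others give a very accurate rational approximation to it.

### 6.2 Logarithmic lists can be necessary

With somewhat shorter lists, a population that nearly always considers everything can look exactly like one that considers very little.

**Theorem 6.2.** *Let $0<\delta<1$ and suppose $k8^k\le\delta^2n/200$. For every $u$ in some open neighborhood of $0$, there are distributions $\mu,\mu'$ with $\Pr_\mu=\Pr_{\mu'}$ such that*
$$\mu(C=\mathcal U)\ge1-\delta\qquad\text{and}\qquad\mu'(i\in C)\le\delta\quad\text{for every }i\in\mathcal U.$$

For exactly equal utilities this would be immediate. The point is that it holds on an open set, and hence for utilities with distinct subset sums. For fixed $\delta$, the hypothesis allows $k=(\frac13-o(1))\log_2n$.

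## 7 DISCUSSION

Without independence, two scales of list length govern what Plackett–Luce rankings reveal about consideration. At length of order $\log n$, they nearly determine how often each item and each pair is considered. At length $\kappa n+O(\log n)$, they determine the whole distribution, and in particular whether it has the independent form assumed by PL+C.

These are identification results: they use exact ranking probabilities and known utilities. The linear combinations in our proofs may have very large coefficients, and we make no claim about sample complexity.

Three questions remain open. First, our constants for approximate recovery, $\frac13$ and $\frac12$, do not match. Second, we do not know whether individual consideration probabilities become *exactly* identified well before the whole distribution does. Third, if consideration sets have at most $\beta n$ items with $\beta<\frac12$, the argument of Theorem 5.1 requires $k/n+H(k/n)\ge H(\beta)-o(1)$. We do not know whether this condition is sufficient.

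## References

Abaluck, J. and Adams-Prassl, A. (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics*, 136(3).

Akchen, Y.-C. and Mitrofanov, D. (2023). Consider or choose? The role and power of consideration sets. arXiv:2302.04354.

Allen, R. (2024). Exogenous consideration and extended random utility. arXiv:2405.13945.

Aoki-Sherwood, B., Bregou, C., Liben-Nowell, D., Tomlinson, K., and Zeng, T. (2025). When the universe is too big: Bounding consideration probabilities for Plackett–Luce rankings. *AISTATS*. arXiv:2401.11016.

Barseghyan, L., Coughlin, M., Molinari, F., and Teitelbaum, J. C. (2021). Heterogeneous choice sets and preferences. *Econometrica*, 89(5).

Beigel, R. and Tarui, J. (1994). On ACC. *Computational Complexity*, 4.

Catalisano, M. V., Geramita, A. V., and Gimigliano, A. (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and its Applications*, 355.

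Cohen, G. (1983). A nonconstructive upper bound on covering radius. *IEEE Transactions on Information Theory*, 29(3).

Cohen, G. and Frankl, P. (1985). Good coverings of Hamming spaces with spheres. *Discrete Mathematics*, 56.

Delsarte, P. (1973). Four fundamental parameters of a code and their combinatorial significance. *Information and Control*, 23(5).

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212(2).

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17.

Jagabathula, S., Mitrofanov, D., and Vulcano, G. (2023). Demand estimation under uncertain consideration sets. *Operations Research*.

Manski, C. F. (1977). The structure of random utility models. *Theory and Decision*, 8(3).

Manzini, P. and Mariotti, M. (2014). Stochastic choice and consideration sets. *Econometrica*, 82(3).

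Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5).

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2).

Zhandry, M. (2012). How to construct quantum random functions. *FOCS*.

Zhao, Z., Piech, P., and Xia, L. (2016). Learning mixtures of Plackett–Luce models. *ICML*.

Zhao, Z. and Xia, L. (2019). Learning mixtures of Plackett–Luce models from structured partial orders. *NeurIPS*.

## A DEFERRED PROOFS

### A.1 Observable functions

**Proof of Lemma 4.1.** Fix a $k$-set $A$. For an ordering $r$ of $A$ with prefixes $D_0,\dots,D_{k-1}$, put
$$\gamma_r(t)=\prod_{j=0}^{k-1}\frac1{t-w(D_j)}.$$
Then $\gamma_rQ_A$ is a polynomial of degree $2^k-1-k=m-1$. By (1), $\Pr_{\rm PL}(r\mid\cdot)$ therefore has the form $\varphi_{A,f}$, which proves the first claim.

Now assume distinct subset sums. The $\gamma_r$ lie in the $m$-dimensional space $\{f/Q_A:\deg f<m\}$, so it suffices to show that their span has dimension at least $m$.

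The $2^k-1$ functions $1/(t-w(D))$, for $D\subsetneq A$, are linearly independent. By partial fractions, the coordinate vector $c_r$ of $\gamma_r$ with respect to them is supported on the prefixes of $r$, with
$$c_r(D_j)=\prod_{l\ne j}\frac1{w(D_j)-w(D_l)}.$$

Let $y=(y(D))_{D\subsetneq A}$ be orthogonal to every $c_r$. Let $P_r$ be the polynomial of degree at most $k-1$ satisfying $P_r(w(D_j))=y(D_j)$ for $0\le j<k$. By Lagrange's formula, its coefficient of $t^{k-1}$ is $\langle c_r,y\rangle=0$. Hence $\deg P_r\le k-2$.

If $r'$ is obtained by swapping $r_j$ and $r_{j+1}$, only the prefix $D_j$ changes. So $P_r$ and $P_{r'}$ agree at $k-1$ distinct points, and are equal. Adjacent swaps connect all orderings, and every proper subset of $A$ is a prefix of some ordering. Thus $y(D)=P(w(D))$ for a single polynomial $P$ of degree at most $k-2$.

The orthogonal complement of the $c_r$ therefore has dimension at most $k-1$. Their span has dimension at least $(2^k-1)-(k-1)=m$. ∎

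### A.2 The identification threshold

**Proof of Theorem 5.1.** By Lemma 4.1, the observable functions form a space of dimension at most $N$. The invisible vectors thus form a space of dimension at least $|\mathcal C|-N$. They have total mass zero, so if $\mu$ has full support, then $\mu+\nu$ is a probability distribution for every sufficiently small invisible $\nu$. ∎

**Proof of Lemma 5.3.** Given a subspace $\Lambda\subseteq\mathbb F_2^n$, let $Z$ be the set of vectors at Hamming distance more than $k$ from $\Lambda$. For $\Lambda=\{0\}$, the density of $Z$ is at most $1-\binom nk/2^n$.

Adding a generator $V$ replaces $Z$ by $Z\cap(Z+V)$. Averaged over all $V$, the new density is the square of the old one, so some choice of $V$ does at least that well.

Let $\ell$ be the least integer with $2^\ell\ge n2^n/\binom nk$. Then $\ell\ge1$ and $2^\ell<2n2^n/\binom nk$. After $\ell$ steps, the density is at most
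$$\left(1-\tbinom nk/2^n\right)^{2^\ell}\le \exp(-n)<2^{-n}.$$
So $Z$ is empty, as required. ∎

**Proof of Lemma 5.4.** Take $V_1,\dots,V_\ell$ from Lemma 5.3, and let $\Lambda$ be their span. Set $d=(n+1)(2^\ell-1)$, which satisfies the stated bound. Define the *syndrome* of a set $C$ by
$$\sigma(C)=\big(|C\cap V_a|\bmod2\big)_{a=1}^{\ell}\in\{0,1\}^\ell .$$

*Separating sets with the same syndrome.* Let $\mathcal L$ consist of one set of size at most $k$ from each coset of $\Lambda$. Note that $|\mathcal L|$ divides $2^n$. For $Y\subseteq\mathcal U$, define the integer-valued function
$$g_Y(C)=\sum_{S\in\mathcal L}(-1)^{|S\cap(C\triangle Y)|}.$$
Since $(-1)^{|S\cap C|}=\prod_{i\in S}(1-2\cdot\mathbf 1[i\in C])$, the function $g_Y$ is a linear combination of the $\mathbf 1[B\subseteq C]$ with $|B|\le k$.

Suppose $\sigma(C)=\sigma(Y)$. The character $S\mapsto(-1)^{|S\cap(C\triangle Y)|}$ is then trivial on $\Lambda$, so it defines a character of $\mathbb F_2^n/\Lambda$. That character is nontrivial unless $C=Y$. Summing over the quotient gives
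$$g_Y(C)=|\mathcal L|\cdot\mathbf 1[C=Y]\qquad\text{whenever }\sigma(C)=\sigma(Y).\tag{2}$$

*Separating different syndromes.* Choose a monic integer polynomial of degree $\ell$ that is irreducible modulo 2. It is then irreducible over $\mathbb Q$. Let $\theta\in\mathbb C$ be a root and let $\mathcal O=\mathbb Z[\theta]$. The quotient $\mathcal O/2\mathcal O$ is a field, with $\mathbb F_2$-basis $1,\theta,\dots,\theta^{\ell-1}$. Define
$$h_i=\sum_{a:\,i\in V_a}\theta^{a-1},\qquad z_\tau=\sum_{a=1}^\ell\tau_a\theta^{a-1}\quad\text{for }\tau\in\{0,1\}^\ell.$$
Then $h(C)=\sum_a|C\cap V_a|\,\theta^{a-1}$, and so
$$h(C)-z_\tau\in2\mathcal O\quad\Longleftrightarrow\quad\tau=\sigma(C).\tag{3}$$
For each $Y$, define the degree-$d$ polynomial
$$e_Y(t)=\prod_{\tau\ne\sigma(Y)}(t-z_\tau)^{n+1}.$$

*Combining the two.* Consider the $2^n\times2^n$ matrix
$$M(Y,C)=|\mathcal L|^{-1}\,g_Y(C)\,e_Y(h(C)).$$
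Each row lies in the span of the functions in the lemma. There are three kinds of entries.

- If $\sigma(C)\ne\sigma(Y)$, then $e_Y(h(C))\in2^{n+1}\mathcal O$ by (3). Since $|\mathcal L|$ divides $2^n$, we get $M(Y,C)\in2\mathcal O$.
- If $\sigma(C)=\sigma(Y)$ and $C\ne Y$, then $M(Y,C)=0$ by (2).
- If $C=Y$, then $M(Y,Y)=e_Y(h(Y))\in\mathcal O$. By (3), each of its factors is nonzero in the field $\mathcal O/2\mathcal O$, and so is their product.

Thus $M$ has entries in $\mathcal O$ and reduces modulo $2\mathcal O$ to an invertible diagonal matrix. Hence $\det M\neq0$, and its rows span all complex functions on subsets of $\mathcal U$. ∎

**Proof of Theorem 5.2.** Take $h$ and $d$ from Lemma 5.4. Since $k\ge2$, we have $(n-k+1)(n+1)\le n^2$. The hypothesis therefore gives
$$(n-k+1)(d+1)\le 2n^32^n\Big/\binom nk\le m.\tag{4}$$

Let $w_i^\varepsilon=1+\varepsilon h_i$, so that $w^\varepsilon(C)=|C|+\varepsilon h(C)$. For $A\subseteq C$, the denominator of $\varphi_{A,f}(C)$ at these weights tends, as $\varepsilon\to0$, to $Q(|C|)$, where
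$$Q(t)=\prod_{j=0}^{k-1}(t-j)^{\binom kj}.\tag{5}$$
This limit is positive because $|C|\ge k$. In particular, $\Phi(w^\varepsilon)$ is defined for small $\varepsilon$.

Fix a size $s\in\{k,\dots,n\}$ and a polynomial $e$ of degree at most $d$. For $\varepsilon\ne0$, put
$$f_\varepsilon(t)=e\!\left(\frac{t-s}{\varepsilon}\right)\prod_{\substack{k\le s'\le n\\ s'\ne s}}\left(\frac{t-s'}{s-s'}\right)^{d+1}.$$
Its degree is at most $(n-k+1)(d+1)-1$, which is less than $m$ by (4). Now evaluate it at $t=w^\varepsilon(C)$.

- If $|C|=s$, the first factor equals $e(h(C))$ and the product tends to 1.
- If $|C|\neq s$, the first factor is $O(|\varepsilon|^{-d})$, while the factor with $s'=|C|$ is $O(|\varepsilon|^{d+1})$. The other factors are bounded, so the value tends to 0.

Consequently, for each $k$-set $A$, the function $Q(s)\varphi_{A,f_\varepsilon}$ lies in the complex row space of $\Phi(w^\varepsilon)$ and converges to
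$$C\mapsto\mathbf 1[|C|=s]\;\mathbf 1[A\subseteq C]\;e(h(C)).\tag{6}$$

If $|B|\le k$ and $|C|=s$, then
$$\sum_{A\supseteq B,\ |A|=k}\mathbf 1[A\subseteq C]=\binom{s-|B|}{k-|B|}\mathbf 1[B\subseteq C],$$
and the binomial coefficient is positive. So the span of the functions (6) contains the same functions with $A$ replaced by any $B$ of size at most $k$. Summing over $s$ and applying Lemma 5.4 shows that the functions (6) span $\mathbb C^{\mathcal C}$.

Choose a basis from among them. By continuity of the determinant, their approximants also form a basis for small nonzero $\varepsilon$. Thus $\Phi(w^\varepsilon)$ has rank $|\mathcal C|$.

It follows that some $|\mathcal C|\times|\mathcal C|$ minor of $\Phi(w)$ is a nonzero rational function of $w$ with rational coefficients. Write it over a denominator that is a product of the $Q_A(w(C))$ with $A\subseteq C$, all of which are positive for positive weights. Let $\Psi$ be its numerator times $\prod_{S\ne S'}(w(S)-w(S'))$.

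If $w$ is positive and $\Psi(w)\ne0$, then $w$ has distinct subset sums and the rows of $\Phi(w)$ span $\mathbb R^{\mathcal C}$. By Lemma 4.1, every function is observable, so identification holds. Finally, the zero set of $\Psi$ has measure zero, and $u\mapsto w$ is a diffeomorphism onto the positive orthant. ∎

**Proof of Theorem 5.5.** Let $G(x)=x+H(x)$. On $(0,\frac13]$ we have $G'(x)=1+\log_2\frac{1-x}{x}\ge2$. We use the standard estimates $2^{nH(k/n)}/(n+1)\le\binom nk\le2^{nH(k/n)}$, together with $2^{k-1}\le m\le2^k$.

If $k\le\kappa n-1$, then $N\le2^{nG(k/n)}\le2^{n-2}$, whereas $|\mathcal C|\ge2^{n-1}$. Theorem 5.1 applies.

Let $k_0=\lceil\kappa n+2\log_2n+2\rceil$, which is at most $n/3$ for large $n$. At $k=k_0$,
$$N\ge\frac{2^{nG(k_0/n)}}{2(n+1)}\ge\frac{16n^4\,2^n}{2(n+1)}\ge2n^32^n,$$
so Theorem 5.2 applies. For $k>k_0$, a distribution on sets of size at least $k$ is also one on sets of size at least $k_0$. Truncating its top-$k$ rankings gives its top-$k_0$ rankings, so identification persists. ∎

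### A.3 Consideration probabilities

**Proof of Theorem 6.1.** We construct an observable function that is uniformly close to $\mathbf 1[J\subseteq C]$ on sets of size at most $s$. Let
$$j=|J|,\qquad d=\lceil m/j\rceil,\qquad b=\min_iw_i,\qquad L=s\max_iw_i.$$
Let $T_d$ be the Chebyshev polynomial of degree $d$, and set $\eta=1/T_d(1+2b/L)$. We have $\cosh\sqrt z\le1+2z$ for $0\le z\le1$, and $T_d(\cosh x)=\cosh(dx)$. Taking $z=b/L=1/(\rho s)$ gives
$$\eta\le2\exp\big(-d/\sqrt{\rho s}\big).\tag{7}$$

The increasing function
$$\psi(x)=\frac{(L+2b)x-Lb}{L(x+b)}$$
maps $[0,L]$ onto $[-1,1]$ and tends to $1+2b/L$ at infinity. Hence $P(x)=\eta\,(x+b)^d\,T_d(\psi(x))$ is a monic polynomial of degree $d$ satisfying
$$|P(x)|\le\eta\,(x+b)^d\qquad\text{for }0\le x\le L.\tag{8}$$

Let $\pi$ be a list of $k-j$ distinct items outside $J$, and let $A$ consist of $J$ and the items of $\pi$. (If $j=k$, then $\pi$ is the empty list, with Plackett–Luce probability 1.) The sets
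$$E_l=J\cup\{\pi_1,\dots,\pi_l\},\qquad0\le l<k-j,$$
are proper subsets of $A$. There are $2^k-1-(k-j)=m+j-1\ge jd$ other proper subsets. From these, choose disjoint families $\mathcal D_1,\dots,\mathcal D_j$ of $d$ sets each, and define
$$R_a(t)=\frac{P(t-w(A))}{\prod_{D\in\mathcal D_a}(t-w(D))},\qquad G_\pi(t)=\prod_{a=1}^j\big(1-R_a(t)\big).$$

Each $R_a$ is a ratio of monic polynomials of the same degree, so $1-R_a(t)=O(1/t)$ at infinity. The rational function
$$\frac{G_\pi(t)}{\prod_{l<k-j}(t-w(E_l))}$$
is therefore $O(t^{-k})$, and its denominator divides $Q_A$. So it equals $f/Q_A$ for some $f$ of degree at most $2^k-1-k<m$. By Lemma 4.1, the function $F$ defined by
$$F(C)=\sum_{\pi\text{ drawn from }C\setminus J}\Pr\nolimits_{\rm PL}(\pi\mid C\setminus J)\;G_\pi(w(C))\qquad\text{if }J\subseteq C,$$
and by $F(C)=0$ otherwise, is observable.

Suppose $A\subseteq C$ and $|C|\le s$. Then $x=w(C)-w(A)$ lies in $[0,L]$, and $w(C)-w(D)\ge x+b$ for every $D\subsetneq A$. By (8), $|R_a(w(C))|\le\eta$. The Plackett–Luce probabilities in the definition of $F$ sum to 1, so
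$$\big|F(C)-\mathbf 1[J\subseteq C]\big|\le(1+\eta)^j-1\qquad\text{for }k\le|C|\le s.$$

Since $F$ has the same expectation under $\mu$ and $\mu'$, the difference in the theorem is at most $2((1+\eta)^j-1)$. If $j\eta\le1$, this is at most $4j\eta$. If $j\eta>1$, the bound $4j\eta$ holds trivially. Applying (7) with $d\ge m/j$ finishes the proof. ∎

**Proof of Theorem 6.2.** We construct a vector in the kernel of $\Phi(\mathbf 1)$, where $\mathbf 1$ is the all-ones weight vector, and then show that it survives perturbation of the weights.

*A kernel vector.* Set
$$M=m-1,\qquad\Gamma=2k8^k,\qquad n'=\lfloor\delta n/2\rfloor,\qquad t_a=\lfloor\Gamma/a^2\rfloor\quad(1\le a\le M).$$
The hypothesis gives $\Gamma\le\delta^2n/100$ and $n'-\Gamma\ge0.48\,\delta n$. For $a\ne b$, let
$$\Delta_{ab}=\Gamma\,|a^{-2}-b^{-2}|\ge 2\Gamma|a-b|/m^3\ge4k|a-b|.$$
Since $|t_a-t_b|\ge\Delta_{ab}-1$ and $\Gamma/m^2\ge k$, we have $n>n'>t_1>\dots>t_M\ge k$. Let $\mathcal S$ be this set of $m+1$ integers.

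With $Q$ as in (5), let $q(t)=Q(t)/\prod_{j=0}^{k-1}(t-j)$. This is a monic polynomial of degree $M$, with all roots in $[0,k-1]$. Define
$$\lambda(s)=\frac{(n-n')\,q(s)}{\prod_{s'\in\mathcal S\setminus\{s\}}(s-s')}\quad\text{for }s\in\mathcal S,$$
and $\lambda(s)=0$ otherwise. Put $\nu(C)=\lambda(|C|)/\binom n{|C|}$.

A uniformly random $s$-set contains a fixed $k$-set with probability $\binom sk/\binom nk$. Hence, at $w=\mathbf 1$,
$$\sum_C\nu(C)\varphi_{A,f}(C)=\frac{n-n'}{k!\binom nk}\sum_{s\in\mathcal S}\frac{f(s)}{\prod_{s'\in\mathcal S\setminus\{s\}}(s-s')}=0.$$
The last sum vanishes because, by Lagrange's formula, it is the coefficient of $t^m$ in $f$. So $\Phi(\mathbf 1)\nu=0$.

*Locating its mass.* We have $\lambda(n')<0$. Also $\lambda(n)=q(n)/\prod_a(n-t_a)\ge1$, since every root of $q$ is smaller than every $t_a$. For the remaining points, $0<q(t_a)\le t_a^M$ gives
$$|\lambda(t_a)|\le\frac{t_a}{n'-\Gamma}\prod_{b\ne a}\frac{t_a}{|t_a-t_b|}.$$
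Because $k\geq 2$ and $m\le 2^k$,
$$\sum_{b\ne a}\frac1{\Delta_{ab}}\le\frac{1+\ln m}{2k}<\frac23,$$
and so $\prod_{b\ne a}(1-1/\Delta_{ab})\ge\frac13$. It follows that
$$\prod_{b\ne a}\frac{t_a}{|t_a-t_b|}\le3\prod_{b\ne a}\frac{b^2}{|b^2-a^2|}=\frac{6\,(M!)^2}{(M-a)!\,(M+a)!}\le6.$$
Summing over $a$, and using $6\sum_a a^{-2}<10$, we obtain
$$\sum_a|\lambda(t_a)|\le\frac{10\,\Gamma}{0.48\,\delta n}<\frac\delta2 .$$

Thus the normalized positive part of $\nu$ gives $\mathcal U$ probability at least $1-\delta/2$. The normalized negative part is invariant under permutations of the items and is supported on sets of size at most $n'$. It therefore gives each item consideration probability at most $\delta/2$.

*Perturbing the weights.* We claim that $\Phi(\mathbf 1)$ has linearly independent rows. A linear relation among them is a family of polynomials $f_A$, each of degree less than $m$, with
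$$\sum_{A\subseteq C,\ |A|=k}f_A(|C|)=0\qquad\text{for all }C\in\mathcal C.$$
Gottlieb (1966) proved that for $k\le s\le n-k$, the functions $C\mapsto\mathbf 1[A\subseteq C]$ with $|A|=k$ are linearly independent over $\mathbb R$ on the $s$-subsets of $\mathcal U$. So each $f_A$ vanishes at $n-2k+1\ge m$ points and is zero, which proves the claim.

Hence, for $w$ near $\mathbf 1$, the orthogonal projection onto $\ker\Phi(w)$ is
$$I-\Phi(w)^{\mathsf T}\big(\Phi(w)\Phi(w)^{\mathsf T}\big)^{-1}\Phi(w),$$
which is continuous in $w$. Applying it to $\nu$ gives vectors $\nu_w$ that converge to $\nu$ as $w\to\mathbf 1$. Each $\nu_w$ is invisible at weights $w$, by the first claim of Lemma 4.1.

Let $\mu$ and $\mu'$ be the normalized positive and negative parts of $\nu_w$. They generate the same rankings, and they converge to the normalized parts of $\nu$. For all $w$ sufficiently close to $\mathbf 1$, they therefore satisfy $\mu(C=\mathcal U)\ge1-\delta$ and $\mu'(i\in C)\le\delta$ for every $i$. ∎
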